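\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Stretched exponential lower bounds on the Lipschitz constants of Galerkin and weak solution operators for the 3D Navier-Stokes equations}
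\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Lipschitz constant, from the $L^2$ ball of radius $R$ into $L^2(0,T;H^1)$, of solution operators for the periodic 3D Navier-Stokes equations with unit viscosity. For the Galerkin system built on all Stokes eigenvalues up to $\lambda$, Wang and Yu obtained the bound $\exp(CR^4\lambda)$ and used it for operator learning. We lower this bound to $\exp(C(R^4\lambda)^{1/2})$ and show that it cannot be made polynomial. If $R\le\lambda^{1/4}$ and $R^4\lambda$ is large, the constant is at least $\exp\big(c(R^4\lambda)^{1/6}/\log^{1/3}(R^4\lambda)\big)$. The same lower bound holds, without the logarithm, for every Leray-Hopf solution operator restricted to these modes. In the same range, the exponent $1/2$ is attained by a two-dimensional Galerkin space with Rayleigh quotient at most $\lambda$. For the eigenfunction spaces the exact exponent remains open.
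\end{abstract}

\section{Introduction}

We consider the unforced incompressible Navier-Stokes equations with unit viscosity,
\begin{equation}\label{NS}
\partial_tu+u\cdot\nabla u+\nabla p-\Delta u=0,\qquad \dv u=0\qquad\text{in }\T^3\times[0,T],
\end{equation}
with $u(\cdot,0)=u_0$. Here $\T^3=\R^3/2\pi\Z^3$, and $T>0$ is fixed throughout.

Learning a solution operator by model reduction involves an encoder, a network and a decoder \cite{BHKS}. The errors made on the input side are multiplied by the Lipschitz constant of the operator. Wang and Yu \cite[Lemma 3.1]{WY} estimated this constant for the Galerkin approximations of \eqref{NS} on the ball $\|u_0\|_{L^2}\le R$. In 2D they obtained $\exp(CR^2)$, independently of the order of approximation. In 3D they obtained $\exp(CR^4\lambda)$, where $\lambda$ is the largest retained Stokes eigenvalue. This growth led them to restrict the 3D theory to low-dimensional initial data, and the same factor appears in their condition on the sensors \cite[Theorem 2.9]{WY}. Since it is only an upper bound, it does not tell us whether the true constant diverges, or how fast.

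We know of no earlier superpolynomial lower bound in $\lambda$. Li \cite{Li} gave upper bounds for the derivative of the solution map in terms of the Reynolds number. The complexity lower bounds in \cite{Lan} concern classes of operators, rather than the operator defined by \eqref{NS}. Hou, Wang and Yang \cite{HWY} gave a computer-assisted proof of non-uniqueness for Leray-Hopf solutions on $\R^3$, following the self-similar scenario of Jia and \v{S}ver\'ak \cite{JS}; the forced case is due to Albritton, Bru\'e and Colombo \cite{ABC}. This suggests that the constants diverge. However, a flow with the self-similar bound $\|\nabla u(t)\|_{L^\infty}\le C/(t+\lambda^{-1})$ amplifies perturbations by at most a power of $\lambda$. Planar instabilities do not help either. By Ladyzhenskaya's inequality on horizontal planes, a flow independent of $x_3$ amplifies perturbations by at most $\exp(CR^2)$.

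The aim of this paper is to prove that the growth is stretched exponential. For fixed $R>0$ and large $\lambda$, the logarithm of the Galerkin Lipschitz constant lies between $c\lambda^{1/6}/\log^{1/3}\lambda$ and $C\lambda^{1/2}$. The lower bound also holds for \eqref{NS} itself with low-dimensional initial data.

The example is a slender jet with width $1/L$, speed $AL$ and length $A/L$. Its energy is of order $A^3/L$, so its Reynolds number $A$ can be of order $(R^2L)^{1/3}$. We show that it stays coherent and unstable for $cA$ turnover times. There is no force to hold it in place, and this time is much longer than the logarithmic time reached by approximate solutions of finite order, as in \cite{Gre}. Moreover, the growth rate varies continuously along the jet and with the axial wave number, so we cannot rely on a spectral gap.

Several ingredients come from earlier work. The instability of a round jet is classical \cite{BG}. The control of slowly varying analytic flows, including the treatment of the pressure, follows Chemin, Gallagher and Paicu \cite{CGP}, with exponential weights as in \cite{FT}. We make the leading eigenvalues simple by a generic perturbation, in the spirit of \cite{Uhl}. The corresponding amplitudes then obey an almost normal evolution, to which we apply the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

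Section \ref{sec:notation} fixes the setting and states the results. Section \ref{sec:general} treats general Galerkin spaces and proves Theorem \ref{thm:general}. Section \ref{sec:jet} constructs the jet and proves Theorems \ref{thm:galerkin} and \ref{thm:NS}. Section \ref{sec:input} derives the consequence for the precision of the input.

\section{Notation, Galerkin setting and statement of main results}\label{sec:notation}

\subsection{Weak solutions}

Let $H$ and $V$ be the spaces of real, divergence-free, mean-zero fields in $L^2(\T^3)$ and $H^1(\T^3)$. An unlabelled $\|\cdot\|$ is an $L^2$ norm or an operator norm. We set
\[
B_R=\{v\in H:\|v\|\le R\},\qquad Y=L^2(0,T;V),\qquad \|u\|_Y^2=\int_0^T\|\nabla u\|^2\,dt,
\]
and $b(u,v,w)=\int(u\cdot\nabla v)\cdot w\,dx$.

A Leray-Hopf solution is a weak solution $u\in L^\infty(0,T;H)\cap Y$ of \eqref{NS} with $\|u(t)\|^2+2\int_0^t\|\nabla u\|^2\le\|u_0\|^2$. A \emph{Leray-Hopf solution operator} is any map $\Psi:H\to Y$ that assigns such a solution to each $u_0$. We use two standard facts (see \cite{RRS}). A strong solution on a compact time interval persists under small changes of the data in $V$, and depends differentiably on them. On that interval it coincides with every Leray-Hopf solution with the same data.

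\subsection{Galerkin framework}

Let $E\subset V$ be a finite-dimensional subspace. The Galerkin operator $\Psi^E:E\to Y$ maps $u_0$ to the solution $u(t)\in E$ of
\[
\langle\partial_tu,v\rangle+\langle\nabla u,\nabla v\rangle+b(u,u,v)=0\quad\text{for all }v\in E,\qquad u(0)=u_0 .
\]
We define
\[
\lambda(E)=\max_{0\ne v\in E}\frac{\|\nabla v\|^2}{\|v\|^2},\qquad
\Lip(E,R)=\sup_{u_0\ne v_0\in E\cap B_R}\frac{\|\Psi^E(u_0)-\Psi^E(v_0)\|_Y}{\|u_0-v_0\|}.
\]
Let $E_\lambda$ be the span of all Stokes eigenfunctions with eigenvalue at most $\lambda$. Then $\Psi^{E_\lambda}$ is the operator $\Psi^m$ of \cite{WY} with $m=\dim E_\lambda$. Thus our lower bound for $\Psi^m$ concerns the orders $m$ at which an eigenspace is completed. The elements of $E_\lambda$ are low-dimensional initial data in the sense of \cite[Assumption 2.5]{WY}.

\subsection{Main results}

In the following statements, $c$, $C$ and $C_T$ are positive constants that depend at most on $T$. We begin with the optimal bound over all Galerkin spaces.

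\begin{theorem}\label{thm:general}
If $\lambda(E)\le\lambda$, then for every $R>0$,
\[
\Lip(E,R)\le\exp\big(C\min\{R^2\lambda^{1/2},\,R\lambda^{3/4}\}\big).
\]
Conversely, if $\lambda\ge C_T$ and $R^4\lambda\ge C_T$, there is a two-dimensional space $E$ of smooth fields with $\lambda(E)\le\lambda$ and
\[
\Lip(E,R)\ge\exp\big(c\min\{R^2\lambda^{1/2},\,R\lambda^{3/4}\}\big).
\]
\end{theorem}

The main results concern the spaces $E_\lambda$, where only the initial data can be chosen. They need the following assumption, which holds for every fixed $R>0$ once $\lambda$ is large.

\begin{assumption}\label{ass}
$R\le\lambda^{1/4}$ and $R^4\lambda\ge C_T$.
\end{assumption}

\begin{theorem}\label{thm:galerkin}
Under Assumption \ref{ass},
\[
\Lip(E_\lambda,R)\ge\exp\Big(c\,\frac{(R^4\lambda)^{1/6}}{\log^{1/3}(R^4\lambda)}\Big).
\]
\end{theorem}

For Leray-Hopf solutions the logarithm is not needed.

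\begin{theorem}\label{thm:NS}
Under Assumption \ref{ass}, there exist $u_0\in E_\lambda\cap B_{R/2}$, a unit vector $h_0\in E_\lambda$ and $s_0\in(0,R/2]$ such that every Leray-Hopf solution operator $\Psi$ satisfies
\[
\|\Psi(u_0+sh_0)-\Psi(u_0)\|_Y\ge s\exp\big(c(R^4\lambda)^{1/6}\big)\qquad\text{for }0<s\le s_0 .
\]
\end{theorem}

Finally, we bound the input error that any learning operator can tolerate.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, there is $\epsilon_0=\epsilon_0(R,\lambda,T)>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\Psi$ be a Leray-Hopf solution operator. Suppose that a map $\mathcal N:E_\lambda\to Y$ satisfies $\|\mathcal N(\tilde v)-\Psi(v)\|_Y\le\epsilon$ whenever $v\in E_\lambda\cap B_R$, $\tilde v\in E_\lambda$ and $\|\tilde v-v\|\le\kappa$. Then
\[
\kappa<3\epsilon\exp\big(-c(R^4\lambda)^{1/6}\big).
\]
\end{corollary}

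\begin{remark}
Theorems \ref{thm:galerkin} and \ref{thm:NS} are different statements. In \cite[Section 3.5.2]{WY}, $\Psi$ is identified with the Galerkin operator on low-dimensional data, but \eqref{NS} does not preserve $E_\lambda$ in general. For example, $u_0=(\sin x_2,0,\sin x_1)$ lies in $E_1$, while $u_0\cdot\nabla u_0=(0,0,\cos x_1\sin x_2)$ is an eigenfunction with eigenvalue $2$. We claim no upper bound for $\Psi$. For $\Psi^{E_\lambda}$, we do not close the gap between the exponents $1/6$ and $1/2$.
\end{remark}

\section{Lipschitz constants of general Galerkin operators}\label{sec:general}

\subsection{The upper bound}

Let $u$ and $v$ be Galerkin solutions with data in $E\cap B_R$, and let $h=u-v$. As in \cite{WY},
\[
\frac12\frac d{dt}\|h\|^2+\|\nabla h\|^2=-b(h,u,h)\le C\|\nabla u\|\,\|h\|^{1/2}\|\nabla h\|^{3/2}.
\]
We apply the inverse inequality to $h$ instead of $u$. Since $\|\nabla h\|\le\lambda^{1/2}\|h\|$, the right side is at most each of
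\[
\tfrac12\|\nabla h\|^2+C\lambda^{1/2}\|\nabla u\|^2\|h\|^2\qquad\text{and}\qquad C\lambda^{3/4}\|\nabla u\|\,\|h\|^2 .
\]
The energy identity gives $\int_0^\infty\|\nabla u\|^2\le R^2/2$. With Poincar\'e's inequality it also gives $\frac d{dt}\|u\|\le-\|\nabla u\|$, so $\int_0^\infty\|\nabla u\|\le R$. Gronwall's inequality proves the first part of Theorem \ref{thm:general}.

\subsection{An example with two modes}

Fix smooth divergence-free fields $\Phi$ and $\Xi$ on $\R^3$, of unit $L^2$ norm, as follows. The field $\Phi$ is odd, is supported in $|x|<1$, and equals a positive multiple of $(-x_1,x_2,0)$ on $|x|<1/2$. The field $\Xi=(\partial_2g,-\partial_1g,0)$ has $g$ odd, supported in $|x|<1/2$, with $\|\partial_2g\|>\|\partial_1g\|$. Then $\Xi$ is even and $b(\Xi,\Phi,\Xi)=-c_1<0$. Fix also a smooth unit vector $\Theta\in H$ that vanishes on $|x|<1$.

For $N\ge1$ and $1/N\le\beta\le1$, let $E$ be spanned by the unit vectors
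\[
\phi=\sqrt{1-\beta^2}\,\Theta+\beta N^{3/2}\Phi(Nx),\qquad\psi=N^{3/2}\Xi(Nx).
\]
By parity, they are orthogonal in $H$ and in $V$, and $b(\phi,\phi,\psi)=0$. Moreover $\alpha:=\|\nabla\phi\|^2\le C\beta^2N^2$ and $\|\nabla\psi\|^2=C_1N^2$. Hence $\lambda(E)\le\lambda$ if $N$ is a small fixed multiple of $\lambda^{1/2}$.

The function $\frac R2e^{-\alpha t}\phi$ is a Galerkin solution. The equation linearized at it has the solution $y(t)\psi$, where
\[
y'=\big(\tfrac12c_1R\beta N^{5/2}e^{-\alpha t}-C_1N^2\big)y,\qquad y(0)=1 .
\]
Take $\beta=\max\{N^{-1},C_2R^{-1}N^{-1/2}\}$ with $C_2$ large. For $C_T$ large we have $N\ge1$ and $\beta\le1$. Then $y'\ge cR\beta N^{5/2}y$ up to the time $t_1=\min\{T,1/\alpha\}\ge c(\beta N)^{-2}$. Integrating over $[t_1/2,t_1]$ gives
\[
\Lip(E,R)^2\ge\|y\psi\|_Y^2\ge c\exp\big(cRN^{1/2}/\beta\big)\ge c\exp\big(c\min\{RN^{3/2},R^2N\}\big).
\]
The minimum is large when $C_T$ is large, so the prefactor can be absorbed. This completes the proof of Theorem \ref{thm:general}.

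\section{Amplification along a slender jet}\label{sec:jet}

We work in units where the jet has width and speed of order one. The domain is then $\T_L^3$, with $\T_L=\R/2\pi L\Z$, and the viscosity $\nu$ is small. Points are written $(x',z)$ and wave vectors $(\xi,k)\in L^{-1}\Z^2\times L^{-1}\Z$. A prime on a vector or a differential operator denotes its horizontal part. We write $\PP$ for the Leray projection and $P_N$ for the Fourier cutoff to $|(\xi,k)|\le N$.

\begin{proposition}\label{prop}
There are constants $C_*\ge1$ and $\nu_0,\tau,\gamma,c>0$ with the following property. Let $0<\nu\le\nu_0$ and $L\ge1/\nu$. There exist a real field $U_0$ and a complex field $h_0\neq0$ on $\T^3_L$, both divergence-free with Fourier support in $0<|(\xi,k)|\le C_*$, such that $\|U_0\|^2\le C_*/\nu$ and the following holds. For every finite $N\ge C_*\log(1/\nu)$, the solutions of
\begin{align}
\partial_tU&=\nu\Delta U-P_N\PP(U\cdot\nabla U),& U(0)&=U_0,\label{base}\\
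\partial_th&=\nu\Delta h-P_N\PP(U\cdot\nabla h+h\cdot\nabla U),& h(0)&=h_0,\label{lin}
\end{align}
satisfy
\begin{equation}\label{growth}
\|U(t)\|_{C^1}\le C_*,\qquad \|\one_{k\ge1/2}\,h(t)\|\ge ce^{\gamma t}\|h_0\|\qquad\text{for }0\le t\le\tau/\nu .
\end{equation}
\end{proposition}

The proof occupies Sections \ref{ss:jet}--\ref{ss:growth}.

\subsection{An unstable jet with simple leading eigenvalues}\label{ss:jet}

Let $\cH=L^2(\R^2;\mathbb C^3)$ and $\nabla_k=(\partial_1,\partial_2,ik)$. The Euler equations linearized at $W(x')e_3$ act on fields $h(x')e^{ikz}$ through
\begin{equation}\label{defL}
\cL(W,k)h=-ikWh-(h'\cdot\nabla'W)e_3-\nabla_kp,\qquad p=2ik(k^2-\Delta')^{-1}(h'\cdot\nabla'W).
\end{equation}
We use this formula on all of $\cH$, without a divergence constraint. For $|k-1|<1/4$ the operator is holomorphic in $k$, linear in $W$, and bounded by $C\|W\|_{W^{1,\infty}}$.

Let $W\in C_c^\infty$ be real and $k=1$. The first two terms in \eqref{defL} form a triangular multiplication operator $\mathcal M$ with imaginary spectrum, and the last term is compact. By the analytic Fredholm theorem, the spectrum in $\re\mu>0$ consists of isolated eigenvalues of finite algebraic multiplicity. We use the standard perturbation theory of such eigenvalues \cite{Kato}.

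\begin{lemma}\label{lem:simple}
There are a real $W\in C_c^\infty(\R^2)$ and $\gamma>0$ such that $\cL^0:=\cL(W,1)$ has no spectrum on the line $\re\mu=\gamma$, and its spectrum in $\re\mu>\gamma$ consists of algebraically simple eigenvalues $\mu_1^0,\dots,\mu_J^0$ with $J\ge1$.
\end{lemma}

\begin{proof}
In this proof all derivatives are horizontal. Write $\mu=-ic$ with $\im c>0$, and put $q=W-c$. The horizontal part of $(\mu-\cL)h=g$ reads $h'=(g'-\nabla p)/(iq)$. Substituting into the equation for $p$ gives
\begin{equation}\label{pencil}
-\dv(q^{-2}\nabla p)+q^{-2}p=2q^{-3}g'\cdot\nabla W .
\end{equation}
The vertical part then determines $h_3$. In particular, $h\mapsto p$ identifies the eigenspace with the $H^1$ solutions of \eqref{pencil} for $g=0$.

\emph{Step 1: instability.} Take $W$ radial, with $0\le W\le1$, equal to $1$ for $r\le1-\delta$ and to $0$ for $r\ge1$. For radial $p$ and $y=rq^{-2}\partial_rp$, the homogeneous equation is
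\[
\partial_rp=q^2y/r,\qquad\partial_ry=rq^{-2}p .
\]
We must match the Bessel function $I_0(r)$ inside with $K_0(r)$ outside. As $\delta\to0$, the transfer matrix across $[1-\delta,1]$ tends to the identity, locally uniformly in $\im c>0$. So the matching determinant, which is holomorphic in $c$, tends to
\[
c^{-2}I_0(1)K_0'(1)-(1-c)^{-2}I_0'(1)K_0(1).
\]
This function vanishes exactly when $(1-c)^2/c^2=-\alpha^2$, where $\alpha>0$ is defined by $\alpha^2=-(I_0'K_0/I_0K_0')(1)$. The root $c=1/(1-i\alpha)$ lies in the upper half-plane. By Hurwitz's theorem, there is an unstable eigenvalue for small $\delta$.

Choose $\gamma>0$ smaller than its real part, with no spectrum on $\re\mu=\gamma$. On a $W^{1,\infty}$ neighborhood of this profile within the real $C_c^\infty$ functions, that line stays free of spectrum, and the total multiplicity to its right is a constant $J\ge1$.

\emph{Step 2: choice of the profile.} In this neighborhood, consider the profiles with the largest number of distinct eigenvalues in $\re\mu>\gamma$. They form an open set, on which no eigenvalue splits. In that set, choose $W$ to minimize the sum of the geometric multiplicities. These are upper semicontinuous, so all algebraic and geometric multiplicities are constant near $W$.

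Fix one eigenvalue $\mu=-ic$ and a real $\zeta\in C_c^\infty$. Along $W+s\zeta$, the eigenvalue is the normalized trace of $\cL$ on its Riesz subspace, so it is smooth in $s$. By constancy of rank, every eigenfunction extends to a smooth family of eigenfunctions. Their pressures $p_s$, with $p_0=p$, satisfy $\int q_s^{-2}(\nabla p_s\cdot\nabla p+p_sp)=0$, where the products are bilinear. Differentiate at $s=0$. The term containing $\partial_sp_s$ vanishes by the equation for $p$, and we obtain
\begin{equation}\label{variation}
\int(\zeta-\partial_sc)\,\omega_p=0,\qquad\omega_p:=q^{-3}(\nabla p\cdot\nabla p+p^2).
\end{equation}

\emph{Step 3: simplicity.} Suppose that $\mu$ is not algebraically simple. We claim that $\int\omega_p=0$ for the pressure $p\neq0$ of some eigenfunction. If the eigenspace has dimension at least two, this holds because $p\mapsto\int\omega_p$ is a complex quadratic form. Otherwise the eigenfunction $h$ lies in the range of $\mu-\cL$. Take $g=h$ in \eqref{pencil}, so that $g'=i\nabla p/q$, and test with $p$. This gives $\int q^{-4}p\nabla p\cdot\nabla W=0$. Testing the homogeneous equation with $p/q$ shows that this integral equals $\int\omega_p$, which proves the claim.

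Now \eqref{variation} gives $\int\zeta\omega_p=0$ for every $\zeta$, so $\nabla p\cdot\nabla p+p^2\equiv0$. Outside a large disc we have $\Delta p=p$, and therefore $\Delta(p^2)=0$. By \eqref{defL}, $p$ decays exponentially. A harmonic function with exponential decay outside a disc vanishes, as its angular Fourier series shows. Thus $p$ vanishes on an open set. Since $|\Delta p|\le C(|p|+|\nabla p|)$, unique continuation \cite{Aro} gives $p\equiv0$, a contradiction.
\end{proof}

We fix $W$ and $\gamma$ from now on. Write the spectral projection onto these eigenvalues as $\Pi h=\sum_j\ell_j^0(h)\phi_j$, with $\ell^0_j(\phi_i)=\delta_{ij}$, and put $\ell^0=(\ell_1^0,\dots,\ell_J^0)$.

A direct calculation gives $\nabla_1\cdot\cL^0h=-iW\nabla_1\cdot h$, so $\nabla_1\cdot\phi_j=0$. By density, we can fix a field $\phi$ with $\hat\phi\in C_c^\infty$ and
\begin{equation}\label{phi}
\nabla_1\cdot\phi=0,\qquad\ell^0(\phi)=(1,0,\dots,0).
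\end{equation}

The next lemma says that growth faster than $e^{\gamma t}$ is detected by $\ell^0$.

\begin{lemma}\label{lem:G}
There is a self-adjoint operator $G=Q+F\ge c>0$ on $\cH$, where $Q$ is a constant positive diagonal matrix and $F$ has finite-dimensional range in $C_c^\infty$, such that
\begin{equation}\label{detect}
\re\langle\cL^0h,Gh\rangle\le\gamma\langle h,Gh\rangle+C\|h\|\,|\ell^0(h)|.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\operatorname{diag}(1,1,\alpha^2)$ with $0<\alpha\|\nabla'W\|_\infty\le\gamma$, and let $A_0=\mathcal M-\gamma$. Then $B:=-(QA_0+A_0^*Q)\ge\gamma Q$. The bounded operator $A=\cL^0(I-\Pi)-\gamma$ has its spectrum in the open left half-plane. Hence
\[
G_0=\int_0^\infty e^{tA^*}Be^{tA}\,dt
\]
converges in norm, is bounded below by a positive constant, and satisfies $G_0A+A^*G_0=-B$. Also
\[
G_0-Q=\int_0^\infty e^{tA^*}\big[Q(A-A_0)+(A-A_0)^*Q\big]e^{tA}\,dt
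\]
is compact, because $A-A_0$ is. Approximate $G_0-Q$ in norm by a self-adjoint $F$ of the required form. For a close approximation, $G=Q+F$ satisfies $G\ge c$ and $GA+A^*G\le0$. Since $\cL^0=A+\gamma+\cL^0\Pi$, this gives \eqref{detect}.
\end{proof}

Fix $\chi_0\in(0,1/2)$ so small that
\begin{equation}\label{chi0}
\chi_0|\langle\cL^0h,Gh\rangle|\le\gamma\langle h,Gh\rangle\qquad\text{for all }h\in\cH .
\end{equation}

\emph{Order of the constants.} Below, $C_0$ denotes constants that depend only on the objects fixed so far. We choose next a small $\eta>0$, then $\tau$, and finally $\nu_0$. Other constants, including those in $O(\cdot)$, may depend on $\eta$, but not on $\tau$, $\nu$, $L$ or $N$. The symbol $o(1)$ refers to $\nu\to0$, which forces $L,N\to\infty$.

\subsection{Periodic and perturbed profiles}

We identify $\cH_L=L^2(\T_L^2;\mathbb C^3)$ with the fields in $\cH$ supported in $[-\pi L,\pi L]^2$. For a periodic profile $w$, formula \eqref{defL} defines an operator $\cL_L(w,k)$ on $\cH_L$. We extend it by zero on the orthogonal complement. Let
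\[
\|w\|_\cA=\sum_\xi e^{|\xi|/2}|\hat w(\xi)|,\qquad\text{where } w=\sum_\xi\hat w(\xi)e^{i\xi\cdot x'}.
\]

\begin{lemma}\label{lem:per}
For each small $\eta>0$ there are $\sigma>0$, $\delta\in(0,1/16)$ and a real function $W_0$ with $\hat W_0\in C_c^\infty(\R^2\setminus\{0\})$ such that the following holds for all large $L$. Let $W_L$ be the periodization of $W_0$. On the complex domain $\|w-W_L\|_\cA<4\delta$, $|k-1|<4\delta$, there are holomorphic maps $\mu_j(w,k)\in\mathbb C$ and $\ell_j(w,k)\in\cH_L^*$, for $1\le j\le J$, with
\begin{gather}
\ell_j\,\cL_L(w,k)=\mu_j\ell_j,\qquad\|\ell_je^{\sigma|\nabla'|}\|\le C_0,\label{left}\\
\|\cL_L(w,k)-\cL^0\|+|\mu_j-\mu_j^0|+\|\ell_j-\ell_j^0\|_{\cH_L^*}\le\eta .\label{close}
\end{gather}
\end{lemma}

\begin{proof}
The profile $W$ has compact support, and the kernel of $(1-\Delta')^{-1}$ decays exponentially. Hence $\cL_L(W,1)\to\cL^0$ in norm as $L\to\infty$. Choose $W_0$ close to $W$ in $W^{1,\infty}$ by truncating $\hat W$. For large $L$, the function $W_L$ is close to $W$ in $W^{1,\infty}(\T_L^2)$, and $\|W_L\|_\cA$ is bounded independently of $L$.

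Put $\cL^\sigma=e^{-\sigma|\nabla'|}\cL_L(w,k)e^{\sigma|\nabla'|}$ on $\cH_L$, again extended by zero. The conjugation leaves Fourier multipliers unchanged. It changes multiplication by $f$ by an operator of norm at most $\sum_\xi(e^{\sigma|\xi|}-1)|\hat f(\xi)|$. Thus $\|\cL^\sigma-\cL_L(w,k)\|\le C_0\sigma\|w\|_\cA$ for small $\sigma$.

Choosing $W_0$, then $\sigma$ and $\delta$, we can therefore make both $\cL_L$ and $\cL^\sigma$ as close to $\cL^0$ as we like for large $L$. Then $\cL^\sigma$ has a simple eigenvalue $\mu_j$ near $\mu_j^0$, with Riesz projection $\Pi_j$ close to the unperturbed one. Both are holomorphic in $(w,k)$. The functional $\ell_j=\ell_j^0\Pi_je^{-\sigma|\nabla'|}$ satisfies \eqref{left}.

Finally, $\ell_j^0(e^{-\sigma|\nabla'|}-1)\to0$ in $\cH_L^*$ as $\sigma\to0$, uniformly in large $L$. To see this, approximate the vector representing $\ell_j^0$ by a $C_c^\infty$ field. This gives \eqref{close}.
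\end{proof}

\subsection{The base flow}

Let $\Lambda=\nu L\ge1$ and $n=k/\nu\in\Lambda^{-1}\Z$. We use the Fej\'er envelope
\[
\chi(z)=\frac{\sum_n(1-|n|)_+e^{in\nu z}}{\sum_n(1-|n|)_+}.
\]
It is nonnegative by Poisson summation. The denominator is comparable to $\Lambda$, so
\begin{equation}\label{chi}
0\le\chi\le\chi(0)=1,\qquad|\partial_z\chi|\le\nu,\qquad\|\chi\|^2_{L^2(\T_L)}\le C_0/\nu .
\end{equation}
Define
\[
U_0=\big(-(\partial_z\chi)\nabla'(\Delta')^{-1}W_L,\ \chi W_L\big).
\]
This field is real and divergence-free. Its Fourier support lies in a fixed annulus, and $\|U_0\|^2\le C/\nu$. Set
\[
\|f\|_\cW=\sum_{\xi,k}e^{|\xi|/2+|k|/(2\nu)}|\hat f(\xi,k)|.
\]

\begin{lemma}\label{lem:base}
If $\tau$ is small, the solution $U=(U',w)$ of \eqref{base} satisfies, for $0\le t\le\tau/\nu$,
\[
\|w\|_\cW+\|\nabla w\|_\cW\le C,\qquad
\|U'\|_\cW+\|\nabla U'\|_\cW+\|\partial_zw\|_\cW+\|\partial_tw\|_\cW\le C\nu .
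\]
In particular, $\sup_z\|w(\cdot,z,t)-\chi(z)W_L\|_\cA\le C\tau$.
\end{lemma}

\begin{proof}
Put $s=\nu t$, $Z=\nu z$ and $U'=\nu v$. Then $(\partial_s-\Delta)v=P_Nf'$ and $(\partial_s-\Delta)w=P_Nf_3$, where $\Delta=\Delta'+\nu^2\partial_Z^2$ and
\begin{align*}
f'&=-\dv'(v\otimes v)-\partial_Z(vw)-\nabla'\pi,\\
f_3&=-\dv'(vw)-\partial_Z(w^2)-\nu^2\partial_Z\pi,\\
-\Delta\pi&=\dv'\dv'(v\otimes v)+2\partial_Z\dv'(vw)+\partial_Z^2(w^2).
\end{align*}
Write $\langle\cdot\rangle=1+|\cdot|$. For $\beta\ge1$ and $0\le s\le1/\beta$, define
\[
m_0=\frac{e^{-|\xi|}}{L^2\langle\xi\rangle^4}\,\frac{e^{-(2-\beta s)\langle n\rangle}}{\Lambda\langle n\rangle^2},\qquad
m_1=\Big(1+\frac1{\max\{|\xi|,1/L\}}\Big)m_0 .
\]
Even without the exponential factors, both have lattice sums bounded uniformly in $L$ and $\Lambda$. Split a convolution according to which frequency is at least half the total, separately in $\xi$ and in $n$. This gives
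\[
m_1*m_1\le Cm_1,\qquad m_0*m_1\le Cm_0,\qquad m_0*(\langle\xi\rangle m_0)\le C\langle\xi\rangle m_0 .
\]
For the second inequality at $|\xi|\le1$, one instead bounds the horizontal factor of $m_0$ by its maximum. Note also that $m_0\le m_1$ and $|\xi|m_1\le\langle\xi\rangle m_0$.

Initially $|\hat w|\le Mm_0$ and $|\hat v|\le Mm_1$ for a fixed $M$. Suppose that these bounds hold with $2M$ up to some time. We claim that, up to that time,
\begin{equation}\label{forces}
|\hat f'|\le CM^2(\langle\xi\rangle+|n|)m_1,\qquad|\hat f_3|\le CM^2(\langle\xi\rangle+|n|)m_0 .
\end{equation}
For the terms without $\pi$, this follows from the convolution bounds. For $\nabla'\pi$ we use the identity $\partial_Z(w^2)=-2w\dv'v$. For $\xi\neq0$ it yields
\[
|\xi||\hat\pi|\le C\Big(|\xi||\widehat{v\otimes v}|+|n||\widehat{vw}|+\frac{|n|}{|\xi|}|\widehat{w\dv'v}|\Big)\le CM^2(|\xi|+|n|)m_1 .
\]
For the vertical pressure term,
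\[
\nu^2|n||\hat\pi|\le C\big(\nu|\xi||\widehat{v\otimes v}|+|\xi||\widehat{vw}|+|n||\widehat{w^2}|\big)\le CM^2(\langle\xi\rangle+|n|)m_0 .
\]
This proves \eqref{forces}.

Duhamel's formula now gives the bounds for $\hat w$ and $\hat v$ with the constant
\[
M+CM^2\sup_{\xi,n}\frac{\langle\xi\rangle+|n|}{|\xi|^2+\beta\langle n\rangle}\le M+CM^2\beta^{-1/2}.
\]
Fix $\beta$ so that this is less than $2M$. There are finitely many modes, so by continuity the bounds hold on $[0,1/\beta]$. Summing them and \eqref{forces} proves the lemma for $\tau\le1/\beta$.
\end{proof}

\subsection{The perturbation and its frequency localization}

By \eqref{chi}, for an integer $l\ge1$,
\[
\int\chi^{2l}\,dz\ge\frac1{(2l+1)\nu},\qquad\int_{\{\chi\le1-\eta/2\}}\chi^{2l}\,dz\le\frac{C_0}\nu(1-\eta/2)^{2l-2}.
\]
Choose $k_0\in L^{-1}\Z$ with $|k_0-1|\le\nu$, and put $\zeta=e^{ik_0z}\chi^l/\|\chi^l\|$. We fix $l=l(\eta)$ so large that
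\begin{equation}\label{zeta}
\|(1-\chi)\zeta\|\le\eta .
\end{equation}
Let $\phi_L$ be the periodization of the field in \eqref{phi}, and define
\[
h_0=\PP(\zeta\phi_L).
\]
Its Fourier support lies in $|\xi|\le C_0$, $|k-1|\le(l+1)\nu$. The symbol of $\PP$ is Lipschitz in $k$ near $k=1$, and $\nabla_1\cdot\phi_L=0$. Hence $h_0=\zeta\phi+o(1)$ in $L^2(\T_L;\cH)$, and $\|h_0\|\le C_0$.

Let $h$ solve \eqref{lin}, and let $K=-i\partial_z-1$.

\begin{lemma}\label{lem:conf}
If $\tau$ and $\nu_0$ are small, then $\|(1+K^2)\one_{|K|>\delta/2}\,h(t)\|\le C\nu$ for $0\le t\le\tau/\nu$.
\end{lemma}

\begin{proof}
Set $g=e^{\rho(t)|K|}h$ with $\rho(t)=1/(2\nu)-C_1t$, and work while $\rho\ge1/(4\nu)$. The weight commutes with $P_N\PP$. In the Fourier convolutions we use
\[
e^{\rho|k-1|}\le e^{\rho|k-\tilde k|}e^{\rho|\tilde k-1|},\qquad
|\tilde k|\le\langle\tilde k-1\rangle^{1/2}\langle k-1\rangle^{1/2}\langle k-\tilde k\rangle^{1/2}.
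\]
By Young's inequality and Lemma \ref{lem:base},
\[
\frac12\frac d{dt}\|g\|^2+\nu\|\nabla g\|^2+C_1\||K|^{1/2}g\|^2\le C\nu\|\nabla'g\|\|g\|+C\||K|^{1/2}g\|^2+C\|g\|^2,
\]
with $C$ independent of $C_1$. Taking $C_1$ large gives $\|g(t)\|\le e^{C_2t}\|g(0)\|\le Ce^{C_2t}$. If $\tau\le\min\{1/(4C_1),\delta/(16C_2)\}$, the norm in the statement is at most $Ce^{-\delta/(8\nu)}e^{\delta/(16\nu)}\le C\nu$.
\end{proof}

\subsection{Equations for the unstable amplitudes}

We need an elementary symbol calculus. Fix a real $\vartheta\in C_c^\infty(\R)$ with $|\vartheta|\le2\delta$ and $\vartheta(s)=s$ for $|s|\le\delta$. Put $\tilde K=\vartheta(K)$. Up to a phase, $e^{iyK}$ is translation by $y$ in $z$. Fourier inversion therefore gives
\begin{equation}\label{comm}
\|[\vartheta(K),f]\|\le C\|\partial_zf\|_\infty
\end{equation}
for every Lipschitz, operator-valued function $f(z)$. The same holds for any other fixed $C_c^\infty$ function in place of $\vartheta$.

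By a \emph{symbol} we mean a function $S(z,k)$, with values in the bounded operators between two Hilbert spaces, that is holomorphic in $|k-1|<4\delta$, bounded by $C$, and Lipschitz in $z$ with constant $C\nu$. If $S=\sum_iS_i(z)(k-1)^i$, we put $\Op(S)=\sum_iS_i(z)\tilde K^i$. Cauchy's estimates, the bound $\|\tilde K\|\le2\delta$ and \eqref{comm} give
\begin{equation}\label{calc}
\begin{gathered}
\|\Op(S)\|\le2\sup\|S\|,\qquad\Op(S)\Op(\tilde S)=\Op(S\tilde S)+O(\nu),\\
\Op(S)^*=\Op\big(S(z,\bar k)^*\big)+O(\nu).
\end{gathered}
\end{equation}

The letter $\mathcal R$ will denote any term with $\|\mathcal R\|\le C\nu(1+\|h\|)$. Apply \eqref{comm} to a cutoff that equals one on $[-\delta/2,\delta/2]$ and is supported in $[-\delta,\delta]$. With Lemma \ref{lem:conf}, this shows that
\begin{equation}\label{tail}
\one_{|K|>\delta}\Op(S)h=\mathcal R\qquad\text{for every symbol }S.
\end{equation}
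By Lemma \ref{lem:base}, $\cL_L(w(\cdot,z,t),k)$ is a symbol. We denote its quantization by $\mathbf L$.

\begin{lemma}\label{lem:reduced}
For $0\le t\le\tau/\nu$,
\begin{equation}\label{reduced}
\partial_th=\nu\Delta'h+P_N\Big(\mathbf Lh-\sum_{i=1}^2\partial_i(U_ih)\Big)+\mathcal R .
\end{equation}
\end{lemma}

\begin{proof}
Since $U$ and $h$ are divergence-free, $\dv(U\cdot\nabla h)=\dv(h\cdot\nabla U)$. Hence
\[
\PP(U\cdot\nabla h+h\cdot\nabla U)=U\cdot\nabla h+h\cdot\nabla U-2(I-\PP)(h\cdot\nabla U).
\]
Put $f=h'\cdot\nabla'w$. Lemmas \ref{lem:base} and \ref{lem:conf} give
\[
h\cdot\nabla U=fe_3+\mathcal R,\qquad U\cdot\nabla h=\sum_{i=1}^2\partial_i(U_ih)+iw(1+\tilde K)h+\mathcal R,\qquad\nu\partial_z^2h=\mathcal R .
\]
The map $f\mapsto-2(I-\PP)(fe_3)$ is the bounded Fourier multiplier $S(k)=2ik\nabla_k(k^2-\Delta')^{-1}$. It agrees with $\Op(S)$ on $|K|\le\delta$, and $\one_{|K|>\delta}f=\mathcal R$ by \eqref{tail}. The composition rule in \eqref{calc} now gives \eqref{reduced}.
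\end{proof}

Let $\theta(z)\in[0,1]$ be a fixed smooth function of $\chi(z)$, equal to $1$ where $\chi\ge\chi_0$ and to $0$ where $\chi\le\chi_0/2$. Define the normalized profile
\[
\tilde w=W_L+\frac{w-\chi W_L}{\max\{\chi,\chi_0/2\}} .
\]
Then $w=\chi\tilde w$ on the support of $\theta$. For small $\tau$ we have $\|\tilde w-W_L\|_\cA\le2\delta$, and the derivatives of $\tilde w$ in $z$ and $t$ are $O(\nu)$ in $\cA$. Set
\[
\mathbf S_j=\Op\big(\theta\,\ell_j(\tilde w,k)\big),\qquad\mathbf M_j=\Op\big(\chi\,\mu_j(\tilde w,k)\big),\qquad\mathbf M=\operatorname{diag}(\mathbf M_1,\dots,\mathbf M_J).
\]
The amplitudes are $a=(\mathbf S_1h,\dots,\mathbf S_Jh)\in L^2(\T_L;\mathbb C^J)$. The symbols of the $\mathbf M_j$ are scalar, so Cauchy's estimates and \eqref{calc} give
\begin{equation}\label{normal}
\|\partial_t\mathbf S_j\|+\|\partial_t\mathbf M\|+\|[\mathbf M^*,\mathbf M]\|\le C\nu .
\end{equation}
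For large $L$, the operator $G$ of Lemma \ref{lem:G} preserves $\cH_L$. We let it act at each $z$ and put $y=\langle h,Gh\rangle^{1/2}$. This quantity is comparable to $\|h\|$.

\begin{lemma}\label{lem:system}
If $\tau$ and $\nu_0$ are small, then for $0\le t\le\tau/\nu$,
\begin{align}
\partial_ta&=\mathbf Ma+\mathcal R,\label{aeq}\\
\frac{dy}{dt}&\le(\gamma+C_0\eta)y+C_0\|a\|+1 .\label{yeq}
\end{align}
\end{lemma}

\begin{proof}
Apply $\mathbf S_j$ to \eqref{reduced}. By \eqref{left}, $\mathbf S_je^{\sigma|\nabla'|}$ is bounded. So the viscous term and the horizontal transport term both contribute $\mathcal R$.

A frequency removed by $P_N$ has $|\xi|\ge N/2$ or $|k|\ge N/2$. Using \eqref{tail} in the second case, we get
\[
\|\mathbf S_j(I-P_N)\mathbf Lh\|\le Ce^{-\sigma N/2}\|h\|+C\nu(1+\|h\|).
\]
This is also of the size of $\mathcal R$, provided that $C_*\ge2/\sigma$. This step is the source of the logarithm in Theorem \ref{thm:galerkin}.

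Since $\cL_L$ is linear in the profile, \eqref{left} gives the identity of symbols
\[
\theta\,\ell_j(\tilde w,k)\,\cL_L(w,k)=\chi\,\mu_j(\tilde w,k)\,\theta\,\ell_j(\tilde w,k).
\]
Hence $\mathbf S_j\mathbf L=\mathbf M_j\mathbf S_j+O(\nu)$. Together with \eqref{normal}, this proves \eqref{aeq}.

Next pair \eqref{reduced} with $Gh=Qh+Fh$ and take real parts. Note that $P_NQh=Qh$. Against $Qh$, the viscous term is nonpositive, and the horizontal transport term is $O(\nu)\|h\|^2$ after integration by parts. Against $Fh$, both are $O(\nu)\|h\|^2$, since $F$ has smooth range. Also, by Lemma \ref{lem:conf},
\[
\|(I-P_N)Fh\|\le N^{-1}\|\nabla Fh\|\le CN^{-1}(1+\|h\|).
\]
Therefore
\[
y\frac{dy}{dt}\le\re\langle\mathbf Lh,Gh\rangle+o(1)(1+y)y .
\]
For small $\tau$, \eqref{close}, \eqref{calc} and Lemma \ref{lem:base} give
\[
\|\mathbf Lh-\chi\cL^0h\|+\|a-\theta\ell^0(h)\|\le C_0\eta\|h\| .
\]
Use \eqref{chi0} where $\chi<\chi_0$, and \eqref{detect} where $\chi\ge\chi_0$. On the second set $\theta=1$. Integrating in $z$, we obtain
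\[
\re\langle\mathbf Lh,Gh\rangle\le(\gamma+C_0\eta)y^2+C_0\|a\|y .
\]
This proves \eqref{yeq}.
\end{proof}

\subsection{Logarithmic convexity and proof of Proposition \ref{prop}}\label{ss:growth}

Write $\re\mu_1^0=\gamma+4d$, with $d>0$. Let
\[
\Sigma=\tfrac12(\mathbf M+\mathbf M^*),\qquad r(t)=\frac{\langle\Sigma a,a\rangle}{\|a\|^2}.
\]
Note that $1-\theta\le2(1-\chi)$. By \eqref{phi}, \eqref{close} and \eqref{zeta}, for small $\nu$,
\[
\|a(0)-(\zeta,0,\dots,0)\|\le C_0\eta,\qquad r(0)\ge\re\mu_1^0-C_0\eta .
\]
We now fix $\eta$ so small that $\|a(0)\|\ge1/2$, $r(0)\ge\gamma+3d$, and $C_0\eta\le d$ in \eqref{yeq}.

As long as $a\ne0$, equation \eqref{aeq} gives
\begin{align*}
\frac d{dt}\log\|a\|&=r+\frac{\re\langle\mathcal R,a\rangle}{\|a\|^2},\\
\|a\|^2\frac{dr}{dt}&=2\|(\Sigma-r)a\|^2+\Big\langle\big(\partial_t\Sigma+\tfrac12[\mathbf M^*,\mathbf M]\big)a,a\Big\rangle+2\re\langle(\Sigma-r)a,\mathcal R\rangle .
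\end{align*}
Fix $M$, independent of $\tau,\nu,L,N$, with $M\ge1+\max\{2y(0),(C_0+2)/d\}$. Here $C_0$ is the constant in \eqref{yeq}. Consider the maximal initial subinterval of $[0,\tau/\nu]$ on which
\begin{equation}\label{boot}
\|a\|\ge1/4,\qquad y\le M\|a\| .
\end{equation}
On this interval $\|\mathcal R\|\le CM\nu\|a\|$. By \eqref{normal}, $dr/dt\ge-CM\nu$. Thus, for $\tau$ and $\nu_0$ small,
\[
\frac d{dt}\log\|a\|\ge\gamma+3d-CM(\tau+\nu)\ge\gamma+2d .
\]
In particular $\|a\|\ge1/2$. Combining this with \eqref{yeq}, we find
\[
\frac d{dt}\frac y{\|a\|}\le-d\,\frac y{\|a\|}+C_0+2,
\]
so $y\le(M-1)\|a\|$. Both inequalities in \eqref{boot} are therefore strict, and the subinterval is all of $[0,\tau/\nu]$.

It follows that $\|h(t)\|\ge c\|a(t)\|\ge ce^{\gamma t}$. By Lemma \ref{lem:conf}, the part of $h$ with $k<1/2$ is $O(\nu)$. Since $\|h_0\|\le C_0$, the second inequality in \eqref{growth} follows. The first follows from Lemma \ref{lem:base}, after increasing $C_*$. This completes the proof of Proposition \ref{prop}.

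\subsection{Return to the original variables}

Let $X=R^2\lambda^{1/2}=(R^4\lambda)^{1/2}$. Under Assumption \ref{ass}, $X$ is large and $X\le\lambda$. The scaling
\[
u(x,t)=\frac L\nu\,U\Big(Lx,\frac{L^2t}\nu\Big)
\]
turns \eqref{base} into the Galerkin system on $E_{N^2L^2}$ with unit viscosity. The interval $[0,\tau/\nu]$ becomes $[0,\tau/L^2]$, and $\|u(0)\|^2\le C_*/(\nu^3L)$. Given $L$, we choose
\begin{equation}\label{nu}
\nu^{-3}=\frac{R^2L}{4C_*},
\end{equation}
so that $\|u(0)\|\le R/2$.

Let $\tilde h$ be the rescaled solution of \eqref{lin}. By \eqref{growth}, for small $\nu$,
\begin{equation}\label{ratio}
\frac{1}{\|\tilde h(0)\|^2}\int_0^{\tau/L^2}\|\nabla\tilde h\|^2\,dt=\frac\nu{\|h_0\|^2}\int_0^{\tau/\nu}\|\nabla h\|^2\,dt\ge e^{\gamma\tau/\nu}.
\end{equation}
The linearized equation is real. Hence the real or the imaginary part of $\tilde h$ is a nonzero solution that satisfies the same lower bound.

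\subsubsection{Galerkin solutions}

Take $N=C_*\log X$ and $L=\lambda^{1/2}/N$. Then \eqref{nu} gives
\[
\frac1\nu=\Big(\frac X{4C_*^2\log X}\Big)^{1/3}.
\]
For large $X$ we have $\nu\le\nu_0$, $N\ge C_*\log(1/\nu)$, $L\ge X^{1/2}/N\ge1/\nu$ and $\tau/L^2\le T$. So Proposition \ref{prop} applies. The constant $\Lip(E_\lambda,R)$ is at least the norm of the derivative of $\Psi^{E_\lambda}$ at $u(0)$. By \eqref{ratio}, this norm is at least $e^{\gamma\tau/(2\nu)}$. This proves Theorem \ref{thm:galerkin}.

\subsubsection{Leray-Hopf solutions}

Take $L=\lambda^{1/2}/C_*$. The rescaled data then belong to $E_\lambda$ and its complexification, and \eqref{nu} gives $1/\nu=(X/4C_*^2)^{1/3}$. For large $X$ we again have $\nu\le\nu_0$, $L\ge1/\nu$ and $\tau/L^2\le T$.

The data in Proposition \ref{prop} do not depend on $N$, so we may let $N\to\infty$ with $\nu$ and $L$ fixed. On $[0,\tau/\nu]$, the base flows are uniformly bounded in $C^1$. The energy estimates bound both $U$ and $h$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$, and their time derivatives in $L^2_tH^{-1}_x$. By the Aubin-Lions lemma, a subsequence converges strongly in $L^2_{t,x}$.

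The limit of $U$ is a strong solution of the Navier-Stokes equations, and the limit of $h$ solves the equation linearized at it. The lower bound in \eqref{growth} passes to the limit for almost every $t$. Hence \eqref{ratio} holds for the limit.

Let $u_0=u(0)$. As the vector $h_0$ of Theorem \ref{thm:NS}, take the normalized initial value of the real or imaginary part selected above. For small $s$, the datum $u_0+sh_0$ has a strong solution on $[0,\tau/L^2]$, which is differentiable in $s$ with values in $L^2(0,\tau/L^2;V)$. Every Leray-Hopf solution agrees with it on this interval. Thus there is $s_0\in(0,R/2]$, independent of $\Psi$, such that
\[
\|\Psi(u_0+sh_0)-\Psi(u_0)\|_Y\ge\tfrac12\,s\,e^{\gamma\tau/(2\nu)}\ge s\exp(cX^{1/3})\qquad\text{for }0<s\le s_0 .
\]
This proves Theorem \ref{thm:NS}.

\section{Input precision in 3D}\label{sec:input}

We now prove Corollary \ref{cor}. Let $u_0$, $h_0$ and $s_0$ be given by Theorem \ref{thm:NS}, and let $M=\exp(c(R^4\lambda)^{1/6})$ be the factor there. Put $\epsilon_0=s_0M/3$. For $\epsilon\le\epsilon_0$, set $s=3\epsilon/M\le s_0$.

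Suppose that $\kappa\ge s$. Then $\tilde v=u_0$ is an admissible input both for $v=u_0$ and for $v=u_0+sh_0$. Therefore
\[
3\epsilon=sM\le\|\Psi(u_0+sh_0)-\mathcal N(u_0)\|_Y+\|\mathcal N(u_0)-\Psi(u_0)\|_Y\le2\epsilon,
\]
which is impossible. Hence $\kappa<3\epsilon/M$, as claimed.

In the sensor condition of \cite[Theorem 2.9]{WY}, the interpolation error is multiplied by $e^{CR^4\lambda}$. Under Assumption \ref{ass}, the corollary shows that any such condition which uses only the size of the input error, and which holds for all small $\epsilon$, needs a factor of order at least $\exp(c(R^4\lambda)^{1/6})$. This conclusion does not depend on the architecture or the size of the network.

\end{document}
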